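# A Direct Proof of the Stability Theorems for Synergistic Hybrid Feedback, with a Corrected Robust Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casau, Sanfelice and Silvestre state two global stability theorems for synergistic hybrid feedback with a continuous positive switching margin, one for a known plant parameter and one for an uncertain parameter. We treat both by one elementary argument, which uses no hybrid invariance principle, hybrid Lyapunov theorem, maximum theorem or external existence theorem. The theorem for a known parameter is proved as stated. The theorem for an uncertain parameter is false as worded in the January 2023 preprint. We give a counterexample and prove the theorem under the condition on which its original proof relies: the smallest synergy gap over all parameter values exceeds the margin on the undesired invariant set. Under the remaining hypotheses, we also give a necessary and sufficient condition for global pre-asymptotic stability. Completeness of maximal solutions is proved under the original viability condition and nonemptiness of the jump map.

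## I. Introduction

### A. Background and Motivation

Consider the task of globally asymptotically stabilizing a compact set for the system

$$\dot x\in F_\theta(x,x_c,u),\tag{1}$$

where $u$ is the input, $x_c$ is the controller state and $\theta$ is a constant parameter in a compact set $\Omega$. On a state space such as the circle, a continuous feedback can keep a Lyapunov function $V$ from increasing, but it leaves undesired invariant sets on which $V$ stalls. A synergistic controller escapes these sets by resetting $x_c$ when a reset lowers $V$ by at least a margin $\delta>0$. The available decrease is called the synergy gap.

Casau, Sanfelice and Silvestre [1] develop this idea in great generality. Their dynamics are set-valued, $x_c$ may move between resets, and $V$ may be nonsmooth and may take the value $+\infty$. Theorem 1 of [1] concerns a known parameter, and Theorem 2 extends it to an unknown one.

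Their proofs go through the general theory of hybrid systems. Berge's maximum theorem is used to verify the hybrid basic conditions. Stability, attractivity and completeness are then obtained from a hybrid Lyapunov theorem [2, Thm. 3.19], a hybrid invariance principle [3, Thm. 8.2] and an existence theorem [3, Prop. 6.10]. That invariance principle rests on graphical convergence of hybrid solutions, because it must accommodate solutions that jump forever.

The systems considered here have no such solutions. If this is established first, every limit of trajectories can be taken among ordinary Lipschitz curves, and the regularity of the jump set and jump map becomes irrelevant.

### B. Literature Review

Synergistic Lyapunov function and feedback pairs with finitely many modes were developed by Mayhew, Sanfelice and Teel; see [4]. The shortest proof we know of a result close to [1] is that of Wang and Tayebi [5, Thm. 1]. It assumes smooth data, a finite set of reset values and a constant margin. It also invokes [3, Thm. 8.2 and Prop. 6.10]. It records that the number of jumps is at most the initial value of $V$ divided by $\delta$, but does not use this bound to prove attractivity. An invariance argument is likewise applied to synergistic switching in the recent work [6].

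The ingredients of our proof are classical. Showing that hysteresis switching stops, and then studying the last mode, is the method of Morse, Mayne and Goodwin [7]. The study of limit points is that of Krasovskii and LaSalle; see [8] for differential inclusions. Lemma 2 is the standard compactness argument for approximate solutions [9, §7]. Lemma 3 is the local viability theorem of Nagumo and Haddad, which we prove by the proximal aiming method of [10, Ch. 4]. We claim none of these ideas, and we include their proofs so that the whole argument is visible.

### C. Contributions

1. We give one self-contained stability proof for both controllers of [1]. A single compactness lemma yields both convergence and existence of solutions. Beyond elementary analysis, we use only the Arzelà–Ascoli theorem and the calculus of absolutely continuous functions.
2. We recover [1, Thm. 1] in full, under fewer hypotheses.
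3. We show that the gap condition of [1, Thm. 2] is insufficient as printed, and prove that theorem under the corrected condition (7). Three conventions implicit in [1] are made explicit in Remark 2.

Section II fixes notation and Section III lists the hypotheses. Sections IV and V-A contain the proof. Sections V-B and V-C specialize it to the two controllers, and Section VI concludes.

All references to [1] concern the January 2023 preprint. We have not examined the journal version.

## II. Notation & Preliminaries

The closed unit ball is $\mathbb B$, and $|z|_S$ is the distance from $z$ to $S$. The tangent cone $T_zS$ consists of the limits of $(z_i-z)/\tau_i$ with $z_i\in S$, $z_i\to z$ and $\tau_i\searrow0$. Clarke's directional derivative is

$$V^\circ(z;f)=\limsup_{\xi\to z,\ h\searrow0}\frac{V(\xi+hf)-V(\xi)}{h}.$$

A set-valued map is *outer semicontinuous* if its graph is closed. A set-valued map $P$ with nonempty values is *lower semicontinuous* if, whenever $z_k\to z$ and $g\in P(z)$, there are $g_k\in P(z_k)$ with $g_k\to g$.

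A set is *weakly invariant* for a differential inclusion if each of its points is the start of a solution that stays in the set forever, and is reached by arbitrarily long solutions within the set. We use only that the range of a solution defined on all of $\mathbb R$ has this property.

Solutions to a hybrid system $(C,F,D,G)$ are understood as in [3]. A solution $\phi$ starts in $\overline C\cup D$ and consists of locally absolutely continuous pieces $\phi(\cdot,j)$, $j=0,1,\dots$, on consecutive, possibly degenerate, time intervals. On the interior of its interval, each piece lies in $C$ and satisfies $\dot\phi\in F(\phi)$ almost everywhere. At a jump time, $\phi(t,j)\in D$ and $\phi(t,j+1)\in G(\phi(t,j))$. A solution is *maximal* if it has no proper extension, and *complete* if $t+j$ is unbounded on its domain.

A compact set $\mathcal A$ is *stable* if, for each $\varepsilon>0$, all solutions starting close enough to $\mathcal A$ remain within $\varepsilon$ of it. It is *globally pre-asymptotically stable* if, in addition, all solutions are bounded and all complete solutions satisfy $|\phi(t,j)|_{\mathcal A}\to0$. If every maximal solution is also complete, $\mathcal A$ is *globally asymptotically stable*.

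## III. Problem Setup

Let $\mathcal X$, $\mathcal X_c$ and $\mathcal U$ be closed subsets of Euclidean spaces, and write $z=(x,x_c)\in Z:=\mathcal X\times\mathcal X_c\subset\mathbb R^n$. The controller is built from:

- a feedback law $\kappa$ with values in $\mathcal U$, and a flow map $F_c$;
- a map of candidate resets $D_c:Z\rightrightarrows\mathcal X_c$, and a jump map $G_c:Z\rightrightarrows\mathcal X_c$;
- functions $V_\sigma:Z\to[0,+\infty]$, $\sigma\in\Omega$;
- a continuous margin $\delta:Z\to(0,\infty)$.

Fix the true parameter $\theta\in\Omega$ and put $V:=V_\theta$. We assume the following.

**(H1)** $F_\theta$ and $F_c$ are outer semicontinuous, locally bounded and convex-valued. The function $\kappa$ is continuous and is defined wherever $V$ is finite.

**(H2)** The map $(z,\sigma)\mapsto V_\sigma(z)$ is continuous. The sets $S_c:=\{z\in Z:V(z)\le c\}$, $0\le c<\infty$, are compact, and $S_0$ is the target set $\mathcal A=\mathcal A_\theta$.

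**(H3)** $D_c$ is lower semicontinuous, and $\nu_\sigma(z):=\inf_{g\in D_c(z)}V_\sigma(x,g)$ is finite for all $z\in Z$ and $\sigma\in\Omega$.

Define the synergy gaps and the flow and jump sets by

$$\mu_\sigma:=V_\sigma-\nu_\sigma,\qquad m:=\inf_{\sigma\in\Omega}\mu_\sigma,$$

$$C:=\{z\in Z:m(z)\le\delta(z)\},\qquad D:=\{z\in Z:m(z)\ge\delta(z)\}.$$

Thus $C\cup D=Z$. The closed-loop system is

$$\begin{aligned}\dot z&\in F(z):=F_\theta(z,\kappa(z))\times F_c(z), & z&\in C,\\ z^+&\in\{x\}\times G_c(z), & z&\in D.\end{aligned}\tag{2}$$

The last two hypotheses describe how $V$ changes along (2).

**(H4)** $V$ is defined, finite and locally Lipschitz on a neighborhood of $C$ in $\mathbb R^n$. There is a function $u_c\le0$ on $Z$ such that $V^\circ(z;f)\le u_c(z)$ for all $z\in C$ and $f\in F(z)\cap T_zC$.

**(H5)** For $z\in D$ and $g\in G_c(z)$, the value $V(x,g)$ is finite and $V(x,g)\le V(z)-\delta(z)$.

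Let $\Psi=\Psi_\theta$ be the largest subset of $\overline{u_c^{-1}(0)}$ that is weakly invariant for $\dot z\in F(z)$. For completeness of solutions we use the viability condition of [1]:

**(VC)** Each $p\in C\setminus D$ has a neighborhood $N$ such that $F(\xi)\cap T_\xi C\ne\emptyset$ for all $\xi\in N\cap C$.

**Remark 1.** In the labels of [1], (H1) follows from Assumption 1, (C2) and (C5); (H2) from (C3) and (C8); (H3) from (C1) and (C4); and (H4) from (C6), applied to (2). The minima in [1] agree with our infima. A known parameter corresponds to $\Omega=\{\theta\}$. Hypothesis (H5) is checked for each controller in Section V.

## IV. Basic Properties of the Closed-Loop System

Throughout this section, (H1)–(H4) hold.

**Lemma 1.** *The set $C$ is closed.*

*Proof.* Let $z_k=(x_k,x_{c,k})\in C$ converge to $z\in Z$. Choose $\sigma_k$ with $\mu_{\sigma_k}(z_k)\le\delta(z_k)+1/k$, and pass to a subsequence with $\sigma_k\to\sigma$. Given $g\in D_c(z)$, choose $g_k\in D_c(z_k)$ with $g_k\to g$. Then

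$$V_{\sigma_k}(z_k)\le V_{\sigma_k}(x_k,g_k)+\delta(z_k)+1/k.$$

Letting $k\to\infty$ and taking the infimum over $g$ gives $V_\sigma(z)\le\nu_\sigma(z)+\delta(z)$. Hence $z\in C$. ∎

Since $V$ is finite on $C$, (H1) shows that $F$ has convex values on $C$ and a compact graph over every compact subset of $C$.

A *flow* is a locally absolutely continuous curve $y$ in $C$, defined on a nondegenerate interval, with $\dot y\in F(y)$ almost everywhere. By Lemma 1, each nondegenerate piece of a solution to (2) is a flow. Along a flow, $V\circ y$ is locally absolutely continuous. For almost every $t$ we have $\dot y(t)\in F(y(t))\cap T_{y(t)}C$ and, because $V$ is locally Lipschitz, $V(y(t+h))=V(y(t)+h\dot y(t))+o(h)$. Therefore

$$\frac{d}{dt}V(y(t))\le V^\circ(y(t);\dot y(t))\le u_c(y(t))\le0\quad\text{for almost every }t.\tag{3}$$

The next lemma will be applied twice: to Euler polygons, and to time translates of a flow.

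**Lemma 2.** *Let $K\subset C$ be compact, let $I$ be $\mathbb R$ or $[0,\tau]$ with $\tau>0$, and let $\varepsilon_k\to0$. Let $y_k:I\cap[-k,k]\to\mathbb R^n$ be absolutely continuous. Suppose that, for each $k$ and almost every $t$,*

$$\dot y_k(t)\in F(\xi)\quad\text{for some }\xi\in K\text{ with }|\xi-y_k(t)|\le\varepsilon_k.\tag{4}$$

*Then a subsequence of $(y_k)$ converges locally uniformly to a flow $y:I\to K$.*

*Proof.* Let $L>0$ bound $F$ on $K$. Each $y_k$ is $L$-Lipschitz and stays within $\varepsilon_k$ of $K$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to an $L$-Lipschitz curve $y:I\to K$.

Fix $\eta>0$ and an interior time $t$ at which $y$ is differentiable. The set $Q:=F(y(t))+\eta\mathbb B$ is closed and convex. Since the graph of $F$ over $K$ is compact, $F(\xi)\subset Q$ for all $\xi\in K$ near $y(t)$. So, for small $h>0$ and large $k$, (4) gives $\dot y_k\in Q$ almost everywhere on $[t,t+h]$. The average $(y_k(t+h)-y_k(t))/h$ then lies in $Q$ too. Letting $k\to\infty$, $h\to0$ and $\eta\to0$, in this order, gives $\dot y(t)\in F(y(t))$. ∎

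**Lemma 3.** *If (VC) holds, then a flow starts from each $p\in C\setminus D$.*

*Proof.* Choose $r>0$ such that $K:=C\cap(p+2r\mathbb B)$ lies in the neighborhood given by (VC). Let $L>0$ bound $F$ on $K$, and set $\tau=r/L$. For an integer $k\ge1$, put $h=\tau/k$ and $w_0=p$. For $0\le i<k$, let $\xi_i$ be a point of $C$ nearest to $w_i$, and set

$$w_{i+1}=w_i+hv_i,\qquad v_i\in F(\xi_i)\cap T_{\xi_i}C.$$

This is possible because, inductively, $|\xi_i-w_i|\le|p-w_i|\le ihL\le r$, so that $\xi_i\in K$.

Since $\xi_i$ minimizes $|w_i-\cdot|^2$ on $C$ and $v_i$ is tangent to $C$ at $\xi_i$, we have $\langle w_i-\xi_i,v_i\rangle\le0$. Consequently,

$$|w_{i+1}|_C^2\le|w_i-\xi_i+hv_i|^2\le|w_i|_C^2+h^2L^2,$$

and so $|w_i|_C\le hL\sqrt k=r/\sqrt k$. The polygon $y_k$ with $y_k(ih)=w_i$ therefore satisfies (4) on $[0,\tau]$ with $\varepsilon_k=2r/\sqrt k$. Lemma 2 gives a flow starting from $p$. ∎

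## V. Global Asymptotic Stability of $\mathcal A$

### A. The Common Argument

Let $M$ be the union of the ranges of all flows $w:\mathbb R\to C$ along which $V$ is constant.

**Theorem 1.** *Suppose that (H1)–(H5) hold. Then system (2) has the following properties.*

*(a) The set $\mathcal A$ is stable. Every solution is bounded and has finitely many jumps.*

*(b) Every complete solution approaches $M$, and $M\subset\Psi\cap C$.*

*(c) The set $\mathcal A$ is globally pre-asymptotically stable if and only if $M\subset\mathcal A$. This is the case if $m>\delta$ on $\Psi\setminus\mathcal A$.*

*(d) If (VC) holds and $G_c$ has nonempty values on $D$, then every maximal solution is complete.*

*Proof.* (a) By (3) and (H5), $V$ does not increase along solutions. The compact sets $S_c$ decrease to $\mathcal A$ as $c\searrow0$. Given $\varepsilon>0$, some $S_c$ with $c>0$ therefore lies within $\varepsilon$ of $\mathcal A$. This $S_c$ contains a neighborhood of $\mathcal A$ in $Z$, and no solution leaves it. Hence $\mathcal A$ is stable.

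A solution starting where $V=+\infty$ starts outside $C$. It either consists of one point or jumps at once to a point where $V$ is finite. Thus, apart from possibly its initial point, every solution stays in some compact set $S_c$. Each jump from $S_c$ lowers $V\ge0$ by at least $\min_{S_c}\delta>0$, so there are finitely many jumps.

(b) By (a), a complete solution ends with a flow $y:[T,\infty)\to K:=S_c\cap C$. Along it, $V$ decreases to a limit $\ell$. Let $p=\lim y(t_k)$ be any limit point at infinity, where we may take $t_k\ge T+k$. Apply Lemma 2, with $I=\mathbb R$ and $\varepsilon_k=0$, to the translates $y(t_k+\cdot)$. Along a subsequence they converge to a flow $w:\mathbb R\to K$ with

$$w(0)=p,\qquad V(w(s))=\lim_kV(y(t_k+s))=\ell\quad\text{for all }s.$$

Thus $p\in M$. Since $y$ is bounded and all its limit points lie in $M$, it approaches $M$.

Now let $w:\mathbb R\to C$ be any flow along which $V$ is constant. By (3), $u_c(w(s))=0$ for almost every $s$. By continuity of $w$, its range lies in $\overline{u_c^{-1}(0)}$. This range is weakly invariant, so it lies in $\Psi\cap C$.

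(c) If $M\subset\mathcal A$, then (a) and (b) give global pre-asymptotic stability. Otherwise, $V$ is a positive constant along some flow defined on $\mathbb R$. Its restriction to $[0,\infty)$ is a complete solution that does not approach $\mathcal A$. Finally, $m>\delta$ on $\Psi\setminus\mathcal A$ means that $\Psi\cap C\subset\mathcal A$, which gives $M\subset\mathcal A$ by (b).

(d) Suppose that a maximal solution is not complete. Its last interval then has a finite right endpoint. If that endpoint were missing from the interval, the last piece would be a Lipschitz flow in the compact set $S_c\cap C$, and could be extended to the endpoint. So the solution has a final point $p\in Z$. If $p\in D$, it can be extended by a jump. If $p\in C\setminus D$, it can be extended by Lemma 3. Both cases contradict maximality. ∎

### B. Dynamic Synergistic Hybrid Feedback

When the parameter is known, the controller of [1] resets $x_c$ to a best candidate:

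$$\Omega=\{\theta\},\qquad G_c(z)=\operatorname*{arg\,min}_{g\in D_c(z)}V(x,g).\tag{5}$$

**Corollary 1** ([1, Thm. 1]). *Suppose that (H1)–(H4) and (5) hold, that $D_c$ has closed values, and that $\mu_\theta>\delta$ on $\Psi\setminus\mathcal A$. Then $\mathcal A$ is globally pre-asymptotically stable for (2). If (VC) also holds, it is globally asymptotically stable.*

*Proof.* The set $\{g\in D_c(z):V(x,g)\le\nu_\theta(z)+1\}$ is nonempty and compact, so $G_c(z)\ne\emptyset$. Here $m=\mu_\theta$. For $z\in D$ and $g\in G_c(z)$, the value $V(x,g)=\nu_\theta(z)$ is thus finite and at most $V(z)-\delta(z)$. This is (H5), and Theorem 1 applies. ∎

In [1], $D_c$ is outer semicontinuous and hence has closed values. Corollary 1 therefore contains [1, Thm. 1]. It needs neither the local boundedness of $D_c$ nor the uniform positive lower bound on the gap assumed there in (C7).

### C. Robust Synergistic Hybrid Feedback

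When the parameter is unknown, condition (C10) of [1] requires that, for every $\theta\in\Omega$,

$$V_\theta(z)-V_\theta(x,g)\ge m(z)\qquad\text{for all }z\in D,\ g\in G_c(z).\tag{6}$$

**Remark 2.** We adopt three conventions that are implicit in [1].

- The flow bound (H4) is imposed on the flow set of the robust system (2). This is how the bound $u_{c,\theta}$ is introduced just before [1, Thm. 2].
- The difference in (6) must be defined, which excludes $\infty-\infty$.
- For completeness of solutions, $G_c$ must have nonempty values on $D$. This is part of the hybrid basic conditions asserted in [1, Lemma 4].

The gap condition printed before [1, Thm. 2] is that $\mu_\theta>\delta$ on $\Psi_\theta\setminus\mathcal A_\theta$ for each $\theta$. The proof there uses instead that $\Psi_\theta\setminus\mathcal A_\theta$ does not meet the flow set, that is,

$$m(z)=\inf_{\sigma\in\Omega}\mu_\sigma(z)>\delta(z)\qquad\text{for all }\theta\in\Omega,\ z\in\Psi_\theta\setminus\mathcal A_\theta.\tag{7}$$

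This is also the inequality invoked for the adaptive design in the proof of [1, Cor. 2]. The printed condition is not enough.

**Example 1.** Take $\mathcal X=\mathbb R$, $\mathcal X_c=\Omega=\{0,1\}$, $\mathcal U=\{0\}$ and $\kappa=0$. Let

$$F_\theta=\{-x\},\qquad F_c=\{0\},\qquad D_c=G_c\equiv\{0,1\},\qquad\delta\equiv\tfrac12,$$

$$V_\theta(x,x_c)=x^2+(x_c-\theta)^2,\qquad\mathcal A_\theta=\{(0,\theta)\}.$$

These data meet all the regularity and compactness requirements of [1]. We have $\mu_\theta=(x_c-\theta)^2$, so $m\equiv0$, $C=Z$ and $D=\emptyset$. Thus (6) is vacuous and (VC) holds. The flow bound holds on all of $Z$ with $u_c=-2x^2$, which gives

$$\Psi_\theta\setminus\mathcal A_\theta=\{(0,1-\theta)\}.$$

At this point $\mu_\theta=1>\delta$. Hence every printed hypothesis of [1, Thm. 2] holds. However, the constant solution at $(0,1-\theta)$ is complete and does not approach $\mathcal A_\theta$.

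**Corollary 2** ([1, Thm. 2], with gap condition (7)). *Suppose that (H1)–(H4) and (6) hold for every $\theta\in\Omega$, and that (7) holds. Then, for each $\theta\in\Omega$, the set $\mathcal A_\theta$ is globally pre-asymptotically stable for (2). If (VC) also holds and $G_c$ has nonempty values on $D$, it is globally asymptotically stable.*

*Proof.* Since $m\ge\delta>0$ on $D$, inequality (6) forces $V_\theta(x,g)$ to be finite and gives (H5). Apply Theorem 1 for each $\theta$. ∎

**Remark 3.** Parts (a), (b) and (d) of Theorem 1 involve no gap condition. Under the printed hypotheses of [1, Thm. 2], read as in Remark 2, the set $\mathcal A_\theta$ is therefore still stable, and complete solutions still approach $\Psi_\theta\cap C$. Only attractivity can fail, and part (c) says exactly when it does. The outer semicontinuity and local boundedness of $G_c$, assumed in (C9) of [1], are never used.

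## VI. Conclusion

With a continuous positive margin and compact sublevel sets, a synergistic controller switches only finitely often along each solution. The stability analysis then reduces to closedness of the flow set and one compactness lemma for Lipschitz curves. This proves the theorem of [1] for a known parameter as stated, and the theorem for an uncertain parameter once the gap is minimized over the parameter set. The hybrid basic conditions verified in [1] remain useful for robustness to noise, which is a separate property that we have not addressed.
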